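# The Lasserre rank of the biclique facets of the Total Matching Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Total Matching Polytope has two families of facets supported on bicliques, the *balanced biclique inequalities* and the *non-balanced lifted biclique inequalities*. We ask at which level of the Lasserre hierarchy they become valid. The balanced inequality of $K_{r,r}$ has rank exactly $\lfloor r/2\rfloor+1$. Its violation at level $k$ is $\Theta(r/k^2)$ for $k\le\sqrt r$, and decays exponentially in $k^2/r$ afterwards. The lifted inequalities are much easier: suitably normalized, each has rank proportional to the square root of its right-hand side. Finally, we show that the Total Matching Polytope of $K_{r,s}$ has rank exactly $\lfloor r/2\rfloor+1$ for all $s\ge r\ge12$.

## 1 Introduction

Let $G=(V,E)$ be a simple graph, and call the members of $D=V\cup E$ its *elements*. Two elements are *adjacent* if they are the ends of an edge, two edges with a common end, or an edge and one of its ends. A *total matching* is a set of pairwise non-adjacent elements, that is, a stable set of the total graph $T(G)$. We write its characteristic vector as $z=(x,y)$, with $x$ indexed by $V$ and $y$ by $E$. The convex hull of these vectors is the Total Matching Polytope $P_T(G)$.

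The polyhedral study of $P_T(G)$ started in [7], with the *basic inequalities*
$$x_v+y(\delta(v))\le1\quad(v\in V),\qquad x_v+x_w+y_{vw}\le1\quad(vw\in E),\qquad z\ge0 .$$
For a subgraph $H$, let $z(H):=x(V(H))+y(E(H))$. Ferrarini [6] proves that every induced $K_{r,r}$ gives a facet, the *balanced biclique inequality*
$$z(K_{r,r})\le r. \tag{1}$$
For a biclique with sides $R,S$ of sizes $1<r<s$ and a vertex $v\in R$, the same paper obtains by lifting the inequality
$$z(K_{r,s})+(s-r)x_v\le s, \tag{2}$$
which is facet-defining in bipartite graphs.

Faenza and Ferrarini [4] enlarge this second family. Let $K=K_{r,s}$, and let $K'$ be the biclique induced by sets $R'\subseteq R$ and $S'\subseteq S$ of sizes $r'>s'\ge0$. Put $d:=s-r$ and $d':=r'-s'$. Up to scaling, their *non-balanced lifted biclique inequality* is
$$\frac{z(K)}{d}+\frac{z(K')}{d'}\le\rho,\qquad\text{where }\rho:=\frac sd+\frac{s'}{d'} . \tag{3}$$
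Inequality (2) is the case $R'=\{v\}$, $S'=\emptyset$, where $\rho=s/(s-r)$. By [4, Theorem 2], every facet of the Total Matching Polytope of a complete bipartite graph is basic, or is of the form (1) or (3) for some sub-biclique. The authors of [4] also give a linear extended formulation of size $O(rs)$ for $P_T(K_{r,s})$, and show that separating (1) for a prescribed $r$ is NP-hard.

Semidefinite relaxations often satisfy large families of inequalities without separating them. For instance, the first level of the Lasserre hierarchy satisfies all clique inequalities of a Stable Set Polytope, and hence all the basic inequalities above. We ask which level is needed for (1) and (3).

To our knowledge, no lift-and-project rank of these inequalities has been studied. The general theory gives exactness at level $\alpha(T(K_{r,s}))=s$, see [11], and the interpolation method of [5] halves the bound for (1). For matchings, lower bounds on ranks are known, and they come from odd cliques [9, 15]. Ranks of square-root order appear for Knapsack and Set Cover instances in [10]. Semidefinite bounds for the size of bicliques, which is a different problem, are studied in [12].

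**Our contributions.** We prove the following.

- Inequality (1) has rank exactly $\lfloor r/2\rfloor+1$ (Theorem 1). We also estimate its violation at every lower level (Theorem 2).
- Inequality (3) has rank $\Theta(\sqrt\rho)$ (Theorem 3). In particular, (2) has rank $\Theta\big(\sqrt{s/(s-r)}\big)$.
- For $s\ge r\ge12$, the polytope $P_T(K_{r,s})$ has rank exactly $\lfloor r/2\rfloor+1$, although all its facets other than (1) have rank $O(\sqrt r)$ (Theorem 4).

The lower bounds rest on one observation: a matching of $K_{r,r}$ can be completed to a maximum total matching in two ways, and a certificate must account for both (Proposition 3). The one-variable tools applied afterwards are borrowed from the theory of approximate degree [2, 13, 14].

**Outline.** Section 2 collects the tools. Section 3 deals with the balanced inequalities. Section 4 deals with the lifted inequalities and with Complete Bipartite Graphs. Section 5 lists some open questions.

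**Notation.** We denote by $\delta(v)$ the set of edges at $v$, and by $z(C)$ the sum of the variables indexed by $C\subseteq D$. Polynomials in $z$ are regarded as functions on the total matchings of $G$, and identities between them are meant in this sense. Let $\Sigma_k=\Sigma_k(G)$ be the cone of sums of squares of polynomials of degree at most $k$. The $k$-th Lasserre relaxation, or theta body, of $T(G)$ is
$$L_k(G):=\{(\Lambda(z_c))_{c\in D}\mid \Lambda\text{ is a linear functional},\ \Lambda(1)=1,\ \Lambda\ge0\text{ on }\Sigma_k\},$$
see [8, 11]. The *rank* of a valid inequality is the least $k\ge1$ for which it is valid for $L_k(G)$. The *rank* of $P_T(G)$ is the least $k$ with $L_k(G)=P_T(G)$. Bicliques are always induced, and $\tau$ is a real variable.

## 2 Sum-of-squares certificates for total matchings

We use two facts throughout. First, $\Sigma_j\Sigma_k\subseteq\Sigma_{j+k}$. Second, the variables $z_c$ belong to $\Sigma_1$, and so does $1-z(C)$ when the elements of $C$ are pairwise adjacent. Indeed, these functions are $0/1$-valued and hence equal to their squares.

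**Proposition 1.**

1. *For an affine function $f$, the inequality $f\ge0$ is valid for $L_k(G)$ if and only if $f\in\Sigma_k(G)$.*
2. *Let $H$ be an induced subgraph of $G$, and let $N$ be a matching with no end in $H$. Then $\Sigma_k(H)\subseteq\Sigma_k(G)$. Moreover, if $f\in\Sigma_k(G)$, then the function $T\mapsto f(T\cup N)$ belongs to $\Sigma_k(H)$.*

**Proof:** The first part is standard duality [8], and sufficiency is clear. Fix an orthonormal basis of the functions of degree at most $k$. A member of $\Sigma_k$ has a positive semidefinite Gram matrix whose trace is the sum of its values. Hence $\Sigma_k$ is closed. If $f\notin\Sigma_k$, some $\Lambda$ is nonnegative on $\Sigma_k$ and negative on $f$. After adding a small multiple of a point evaluation and scaling, we have $\Lambda(1)=1$.

For the second part, the total matchings of $G$ restrict to total matchings of $H$. Conversely, $T\cup N$ is a total matching of $G$ for every total matching $T$ of $H$, and fixing variables does not increase degrees. ∎

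Taking $N=\emptyset$, we see that the ranks of (1) and (3) do not depend on the graph that contains the biclique.

Next, we recall four classical facts about a real polynomial $g(\tau)$.

- **Markov–Lukács** [1, Theorem 3.72]. If $\deg g\le2n$ and $g\ge0$ on $[\alpha,\beta]$, where $\alpha<\beta$, then $g=\sigma_0+(\tau-\alpha)(\beta-\tau)\sigma_1$. Here $\sigma_0,\sigma_1$ are sums of squares of degrees at most $2n$ and $2n-2$. Consequently, if $w$ is affine and $w-\alpha,\ \beta-w\in\Sigma_1$, then
$$g(w)\in\Sigma_{n+1}. \tag{4}$$
- **Markov.** If $\deg g\le\kappa$ and $|g|\le\mu$ on $[h,r]$, where $0<h<r$, then $|g'|\le2\kappa^2\mu/(r-h)$ on $[h,r]$.
- **Chebyshev.** Under the same assumptions, $|g(0)|\le\mu\cosh\big(2\kappa\sqrt{h/(r-h)}\big)$.
- **Coppersmith–Rivlin** [3]. There are absolute constants $A,B>0$ with the following property. If $\deg g\le\kappa\le n$ and $|g|\le1$ at $n+1$ consecutive integers, then $|g|\le Ae^{B\kappa^2/n}$ on the interval that they span.

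For an integer $m\ge1$ and a real $\lambda>0$, the *Fejér polynomial* $\varphi_{m,\lambda}$ is defined by
$$\varphi_{m,\lambda}(\lambda\sin^2\theta)=\Big(\frac{\sin m\theta}{m\sin\theta}\Big)^2 .$$
It has degree $m-1$ and value $1$ at $0$. On $[0,\lambda]$ it satisfies
$$0\le\varphi_{m,\lambda}\le1,\qquad \tau\,\varphi_{m,\lambda}(\tau)\le\lambda/m^2. \tag{5}$$
Chebyshev polynomials are used in a similar way to build certificates in [10].

The last tool is an instance of the nonnegative interpolation of Fawzi, Saunderson and Parrilo [5].

**Proposition 2.** *If an affine function $t$ takes its values in $\{0,1,\dots,r\}$, then $t\in\Sigma_{\lfloor r/2\rfloor+1}$.*

**Proof:** Let $n=\lfloor r/2\rfloor$, let $\omega(\tau)=\prod_{j=1}^{2n+1}(1-\tau/j)$, and let $g=\tau(1-\omega)$. Since $r\le 2n+1$, we have $t=g(t)$.

Note that $\omega>1$ for $\tau<0$ and $\omega<0$ for $\tau>2n+1$. On $[i,i+1]$, with $0\le i\le2n$, we have $|\omega|\le i!\,(2n+1-i)!/(2n+1)!\le1$. Thus $g\ge0$ on $\mathbb R$, so $g$ is a sum of squares of polynomials of degree at most $n+1$. ∎

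## 3 Rank of the balanced biclique inequalities

In this section $G=K_{r,r}$, with sides $R$ and $S$, and $t:=r-z(K_{r,r})$ is the slack of (1). We denote by
$$\gamma_k(r):=\sup\{z(K_{r,r})\mid z\in L_k(K_{r,r})\}-r$$
the violation of (1) at level $k$. By Proposition 1, it is the least $\gamma\ge0$ with $t+\gamma\in\Sigma_k$.

The following proposition turns any certificate into a polynomial in one variable.

**Proposition 3.** *Suppose that $t+\gamma\in\Sigma_k$, where $k\ge1$ and $\gamma\ge0$. Then there is a polynomial $Q$ of degree at most $2k-1$ such that $Q(0)=1$ and*
$$|Q(u)|\le\frac{2\gamma+2\sqrt{\gamma(u+\gamma)}}{u}\qquad\text{for }u=1,\dots,r. \tag{6}$$

**Proof:** Write $t+\gamma=\|F\|^2$, where $F$ is a vector of polynomials of degree at most $k$. Consider a matching $M$ of size $r-u$. Let $R_M\subseteq R$ and $S_M\subseteq S$ be its sets of exposed vertices, both of size $u$. Then $M\cup R_M$ and $M\cup S_M$ are total matchings of size $r$. Define
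$$F_0:=F(M),\qquad F_R:=F(M\cup R_M),\qquad F_S:=F(M\cup S_M),$$
$$\Phi(M):=\langle F_0-F_R,\;F_0-F_S\rangle .$$
We have $\|F_0\|^2=u+\gamma$ and $\|F_R\|^2=\|F_S\|^2=\gamma$. By the Cauchy–Schwarz inequality,
$$|\Phi(M)-u|\le2\gamma+2\sqrt{\gamma(u+\gamma)}. \tag{7}$$

Now, let $n_v:=1-y(\delta(v))$ be the indicator that $v$ is exposed. We obtain $F_0$ from $F$ by setting $x=0$. We obtain $F_R$ by setting $x_v=n_v$ on $R$ and $x_w=0$ on $S$. The monomials without vertex variables cancel in the difference, so
$$F_0-F_R=\sum_{v\in R}n_v\,G_v(y),\qquad\text{and likewise}\qquad F_0-F_S=\sum_{w\in S}n_w\,G_w(y),$$
where $G_v,G_w$ are vectors of polynomials of degree at most $k-1$. Hence $\Phi$ is a linear combination of terms $n_vn_w\prod_{e\in J}y_e$, with $v\in R$, $w\in S$ and $j:=|J|\le2k-2$. Such a term vanishes on all matchings unless $J$ is a matching that avoids $v$ and $w$.

We average over the matchings $M$ of size $r-u$, where $1\le u\le r$, as in the symmetrization of [13]. The vertices $v$ and $w$ are both exposed with probability $(u/r)^2$. Given this event, $M$ is a uniform matching of size $r-u$ in $K_{r-1,r-1}$. By symmetry, it contains $J$ with probability $\binom{r-u}{j}/m_j$, where $m_j$ is the number of matchings of size $j$ in $K_{r-1,r-1}$. This is a polynomial of degree $j$ in $u$.

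Therefore the average of $\Phi$ equals $u^2q(u)$, for a polynomial $q$ of degree at most $2k-2$. Let $Q(\tau):=1-\tau q(\tau)$. Then $uQ(u)$ is the average of $u-\Phi$, and (6) follows from (7). ∎

**Theorem 1.** *For every $r\ge1$ and every graph containing an induced $K_{r,r}$, the balanced biclique inequality (1) has rank exactly $\lfloor r/2\rfloor+1$.*

**Proof:** The slack $t$ takes its values in $\{0,\dots,r\}$, so Proposition 2 gives the upper bound. Conversely, let $t\in\Sigma_k$, and apply Proposition 3 with $\gamma=0$. The polynomial $Q$ is nonzero and vanishes at $1,\dots,r$. Thus $2k-1\ge r$, that is, $k\ge\lfloor r/2\rfloor+1$. ∎

For example, the inequality of $K_{3,3}$ fails on $L_1$, and its certificate at level $2$ is $t=\frac16t^2\big((t-3)^2+2\big)$.

**Remark 1.** The argument of Proposition 2 shows that the Lasserre bound on the stability number $\alpha$ of any graph is exact at level $\lfloor\alpha/2\rfloor+1$. Since $\alpha(T(K_{r,r}))=r$, Theorem 1 shows that this level is best possible for every value of $\alpha$.

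Now, we estimate the violation below the exact rank. The next two bounds are also used in Section 4.

**Proposition 4.** *For all $r,k\ge1$,*
$$\gamma_k(r)\le\frac{r}{(2k-3)^2}\qquad\text{and}\qquad r\le20k^2\big(24\gamma_k(r)+1\big). \tag{8}$$

**Proof:** Put $X:=x(R)$, $a:=r-x(R)-y(E)$ and $b:=r-x(S)-y(E)$. The functions $X$, $r-X$, $a$, $b$ belong to $\Sigma_1$. We always have $t=b-X$. If $X>0$, then $x(S)=0$ and $t=a$. Hence, for every polynomial $p$ with $p(0)=1$,
$$t+\gamma=p(X)\,b+\big(1-p(X)\big)\,a+\big(\gamma-Xp(X)\big). \tag{9}$$
For $k\ge2$, take $p=\varphi_{2k-3,\,r}$, of degree $2k-4$, and $\gamma=r/(2k-3)^2$. By (4) and (5), the three terms belong to $\Sigma_k$. For $k=1$, use $t+r=b+(r-X)$. This proves the first bound.

For the second, we follow the argument of [14]. Let $\gamma=\gamma_k(r)$, $h=\lfloor24\gamma\rfloor+1$ and $\kappa=2k-1$. Suppose by contradiction that $r>20k^2h$. Then $r-h\ge5\kappa^2h$.

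By (6), we have $|Q(u)|\le1/2$ at all integers $u\in[h,r]$. Let $\mu$ be the maximum of $|Q|$ on $[h,r]$. Markov's inequality gives $|Q'|\le2\mu/5$ on this interval. Thus $\mu\le1/2+\mu/5$, that is, $\mu\le5/8$. Chebyshev's inequality now yields
$$1=Q(0)\le\tfrac58\cosh(2/\sqrt5)<0.9,$$
a contradiction. ∎

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $1\le k\le r/2$,*
$$\begin{aligned}
c\,r/k^2&\le\gamma_k(r)\le4r/k^2&&\text{if }k\le\sqrt r,\\
c\,e^{-Ck^2/r}&\le\gamma_k(r)\le11\,e^{-k^2/(100r)}&&\text{if }k\ge\sqrt r.
\end{aligned}$$

**Proof:** We start with the lower bounds. Let $\gamma=\gamma_k(r)$ and $\kappa=2k-1\le r-1$. If $\gamma\le1$, then (6) gives $|Q(u)|\le5\sqrt\gamma$ for $u=1,\dots,r$. As in [2], we apply the Coppersmith–Rivlin bound on $[1,r]$ and then Chebyshev's inequality:
$$1=Q(0)\le5\sqrt\gamma\,A\,e^{B\kappa^2/(r-1)}\cosh\frac{2\kappa}{\sqrt{r-1}}\le5eA\sqrt\gamma\;e^{8(B+1)k^2/r}.$$
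Hence $\gamma\ge c\,e^{-Ck^2/r}$ for all $k\le r/2$. After decreasing $c$, this also gives the first lower bound when $r/40\le k^2\le r$. When $k^2\le r/40$, we get $\gamma\ge r/(960k^2)$ from (8).

The bound $\gamma_k(r)\le4r/k^2$ holds for all $k$ by (8). It remains to prove the exponential upper bound, for which we use the following claim.

*Claim. Let $0\le i<r$ be an integer. If $g$ has degree at most $\kappa$, vanishes at $0,\dots,i-1$, and is nonnegative on $[i,r]$, then $g(X)\in\Sigma_{\kappa+1}$.*

We may assume $g\ne0$. Write $g=\binom\tau i\tilde g$, and apply the Markov–Lukács theorem to $\tilde g$ on $[i,r]$, with $n=\lceil(\kappa-i)/2\rceil$. We obtain
$$g(X)=\binom Xi\sigma_0(X)+(i+1)\binom X{i+1}(r-X)\,\sigma_1(X).$$
The function $\binom Xi$ is a sum of products of $i$ variables, so it belongs to $\Sigma_i$. Thus $g(X)\in\Sigma_{i+n+1}\subseteq\Sigma_{\kappa+1}$, and the claim holds.

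Fix an integer $1\le\ell<r$. We multiply polynomials with one prescribed root each, imitating the small-error search algorithm of [2]. For $j=1,\dots,\ell$, let
$$m(j):=\lceil\pi\sqrt{r/j}\,\rceil\ge4,\qquad\lambda(j):=\frac{j}{\sin^2(\pi/m(j))}\ge r,\qquad\psi_j:=\varphi_{m(j),\lambda(j)} .$$
Then $\psi_j(j)=0$ and $\deg\psi_j\le\pi\sqrt{r/j}$. Since $m\sin(\pi/m)\ge\sqrt8$ for $m\ge4$, (5) gives $\tau\psi_j(\tau)\le j/8$ on $[0,r]$. Define
$$p(\tau):=\prod_{j=1}^{\ell}\psi_j(\tau),\qquad W(\tau):=\prod_{i=0}^{\ell-1}\big(1-\psi_{\ell-i}(\tau-i)\big),\qquad\gamma:=\ell\,7^{-\ell}\le e^{-\ell}.$$
Both polynomials have degree at most $2\pi\sqrt{r\ell}$. We check that the claim applies to three kinds of terms.

- The polynomials $p$ and $1-p$ are nonnegative on $[0,r]$.
- The polynomial $\gamma W-\tau p$ vanishes at $0,\dots,\ell-1$. It is nonnegative on $[\ell,r]$, because there $\tau p\le\ell\,8^{-\ell}$ and $W\ge(7/8)^\ell$.
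- We have
$$1-W=\sum_{i=0}^{\ell-1}\psi_{\ell-i}(\tau-i)\prod_{j=0}^{i-1}\big(1-\psi_{\ell-j}(\tau-j)\big),$$
and the $i$-th summand vanishes at $0,\dots,i-1$ and is nonnegative on $[i,r]$.

Now write $\gamma-\tau p=\gamma(1-W)+(\gamma W-\tau p)$ in (9). It follows that $t+\gamma\in\Sigma_k$ whenever $k\ge2\pi\sqrt{r\ell}+3$, and in particular whenever $k\ge10\sqrt{r\ell}$.

Finally, for $\sqrt r\le k\le r/2$, choose $\ell=\lfloor k^2/(100r)\rfloor$. If $\ell\ge1$, then $\gamma_k(r)\le e^{-\ell}$. If $\ell=0$, then $\gamma_k(r)\le4r/k^2\le4$. In both cases $\gamma_k(r)\le4e^{-\ell}\le11e^{-k^2/(100r)}$. ∎

## 4 Rank of the non-balanced lifted biclique inequalities

From now on, $K$, $K'$, $d$, $d'$ and $\rho$ are as in (3), and $t:=\rho-z(K)/d-z(K')/d'$. We first certify two multiples of $t$ at level $2$, and then we remove the multipliers.

**Proposition 5.** *Let $u:=\rho-y(E(K))/d-y(E(K'))/d'$. Then $u-1$ and $\rho-u$ belong to $\Sigma_1$, while $t(2u+1)$ and $t(2u-1)$ belong to $\Sigma_2$.*

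**Proof:** The statement on $\rho-u$ is clear. The one on $u-1$ follows from
$$u-1=\frac{r-y(E(K))}d+\frac{s'-y(E(K'))}{d'},$$
by summing over the vertices of $R$ and of $S'$. Define
$$X_1:=\frac{x(R')}{d'},\qquad Z_1:=\frac{x(S')}{d'},\qquad a_1:=\frac{r'-y(E(K'))}{d'}-X_1,\qquad b_1:=\frac{s'-y(E(K'))}{d'}-Z_1,$$
$$X_2:=\frac{x(R)}{d},\qquad Z_2:=\frac{x(S)}{d},\qquad a_2:=\frac{r-y(E(K))}{d}-X_2,\qquad b_2:=\frac{s-y(E(K))}{d}-Z_2.$$
All eight functions belong to $\Sigma_1$, and $X_iZ_j=0$ for all $i,j$.

Put $X=X_1+X_2$, $Z=Z_1+Z_2$, $a=a_1+a_2$ and $b=b_1+b_2$. Since $\rho=r/d+r'/d'=s/d+s'/d'$, we have
$$a=u-X,\qquad b=u-Z,\qquad t=a-Z=b-X=u-X-Z .$$
Hence $tu=ab$, and also $tu=t(t+X+Z)=t^2+aX+bZ$. Adding the two identities gives
$$2tu=t^2+ab+aX+bZ. \tag{10}$$

On the other hand, $a_1+X_1-b_1-Z_1=1$. Multiplying this by $t$, we get
$$\begin{aligned}
t&=a_1(b-X)+X_1a-b_1(a-Z)-Z_1b\\
&=(a_1b_2-a_2b_1)+(a_2X_1-a_1X_2)+(b_1Z_2-b_2Z_1).
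\end{aligned} \tag{11}$$
Each of the six products in (11) occurs with coefficient $1$ when we expand $ab+aX+bZ$. So the sum and the difference of (10) and (11) are nonnegative combinations of $t^2$ and of products of two members of $\Sigma_1$. ∎

**Theorem 3.** *In every graph containing $K$ as an induced subgraph, the rank $k$ of the non-balanced lifted biclique inequality (3) satisfies*
$$\tfrac1{32}\sqrt\rho\le k\le\sqrt\rho+4 .$$
*More precisely, $k\le n+3$ for every integer $n\ge0$ with $(2n+1)^2\ge3\rho$.*

**Proof:** For the upper bound, let $\varphi=\varphi_{2n+1,\,\rho}$ and
$$g_\pm(\tau):=\frac{1-\varphi(\tau)}{4\tau}\pm\frac{\varphi(\tau)}2 .$$
These are polynomials of degree at most $2n$, and $(2\tau+1)g_++(2\tau-1)g_-=1$. On $[1,\rho]$, (5) gives $(2\tau+1)\varphi\le3\rho/(2n+1)^2\le1$. Thus $g_+\ge g_-\ge0$ on this interval. By (4) and Proposition 5,
$$t=t(2u+1)\,g_+(u)+t(2u-1)\,g_-(u)\in\Sigma_{n+3}.$$
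The least admissible $n$ is at most $(\sqrt{3\rho}+1)/2$, so $n+3\le\sqrt\rho+4$.

For the lower bound, suppose that $t\in\Sigma_k$. We restrict $t$ to two balanced bicliques, using Proposition 1.

First, let $N$ be a matching of $K'$ that covers $S'$. Let $H$ be the biclique induced by the $r-s'$ vertices of $R$ missed by $N$ and by any $r-s'$ vertices of $S\setminus S'$. On the total matchings $T$ of $H$,
$$t(T\cup N)=\frac{(r-s')-z(H)+d}{d}-\frac{x(R'\cap V(H))}{d'} .$$
Adding back the last term, which belongs to $\Sigma_1$, we find that $\gamma_k(r-s')\le d$. Since $d\ge1$, (8) gives
$$\frac{r-s'}d\le500k^2. \tag{12}$$

Second, suppose that $s'\ge1$. Let $H$ be the biclique induced by $S'$ and by $s'$ vertices of $R'$. Let $N$ match the other $r-s'$ vertices of $R$ into $S\setminus S'$. No edge of $N$ lies in $K'$, so
$$t(T\cup N)=1+\Big(\frac1d+\frac1{d'}\Big)\big(s'-z(H)\big).$$
Thus $\gamma_k(s')\le dd'/(d+d')$. Since $dd'/(d+d')\ge1/2$, (8) gives
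$$\frac{s'}d+\frac{s'}{d'}\le520k^2, \tag{13}$$
which also holds when $s'=0$.

The left-hand sides of (12) and (13) add up to $\rho-1$. Hence $\rho\le1021k^2\le(32k)^2$. ∎

For example, the facet (2) has rank $\Theta(\sqrt r)$ for $K_{r,r+1}$, and rank at most $4$ for $K_{r,2r}$. Together with Proposition 4, Theorem 3 shows what a fixed level achieves on an arbitrary graph.

**Corollary 1.** *Let $G$ be a graph, let $\varepsilon>0$, and let $k\ge\sqrt{1+1/\varepsilon}+4$. Every point of $L_k(G)$ satisfies $z(K_{r,r})\le(1+\varepsilon)r$ for all balanced bicliques of $G$. It also satisfies all the inequalities (2) with $s\ge(1+\varepsilon)r$.*

For fixed $\varepsilon$, this relaxation is the projection of a semidefinite program of polynomial size. We can now determine the rank of the whole polytope.

**Theorem 4.** *Let $1\le r\le s$. Every facet of $P_T(K_{r,s})$ that is not a balanced biclique inequality has rank at most $\sqrt{2r}+4$. If $r\ge12$, the rank of $P_T(K_{r,s})$ is exactly $\lfloor r/2\rfloor+1$. If $r\le11$, it lies between $\lfloor r/2\rfloor+1$ and $7$.*

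**Proof:** The lower bound follows from Theorem 1, since $K_{r,s}$ contains an induced $K_{r,r}$. For the upper bounds, we go through the list of facets in [4, Theorem 2].

The basic inequalities have rank $1$. The balanced ones have rank at most $\lfloor r/2\rfloor+1$, by Theorem 1. In a lifted inequality, the smaller side of the biclique has some size $\tilde r\le r$, and $s'<\tilde r$. Hence
$$\rho=1+\frac{\tilde r}{d}+\frac{s'}{d'}\le2r,$$
and Theorem 3 gives the first statement.

For $r\ge12$, take $n=\lfloor r/2\rfloor-2$. Then $2n+1$ equals $r-3$ for even $r$ and $r-4$ for odd $r$. In both cases $(2n+1)^2\ge6r\ge3\rho$. So the lifted inequalities have rank at most $n+3=\lfloor r/2\rfloor+1$. For $r\le11$, take $n=4$. ∎

## 5 Conclusion and future works

We have computed the Lasserre rank of the balanced biclique inequalities exactly, and that of the lifted ones up to an absolute constant factor. Thus $P_T(K_{r,r})$ needs linearly many levels, although it has a linear extended formulation of size $O(r^2)$, and for large $r$ the balanced inequalities are the only reason.

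We do not know whether the formula of Theorem 4 holds for all $r\le11$. It would also be interesting to find the limit of $\gamma_k(r)/r$ for fixed $k$, and the Chvátal–Gomory rank of the two families with respect to the basic inequalities.
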